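\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}

\title[Ricci curvature and moments in the CLT for Fr\'echet means]{Ricci curvature and the optimal moment in the Central Limit Theorem for a Fr\'echet mean with empty cut locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a distribution on a complete Riemannian $m$-manifold with a unique Fr\'echet mean, at which the cut locus is empty and the expected Hessian of the squared distance is non-singular. We show that the Central Limit Theorem can still fail, and we determine the weakest moment condition that restores it under a lower Ricci bound. If $\Ric\ge0$, this is the moment of order $1+\sqrt{m-1}$. If $\Ric\ge-\kappa^2$ with $\kappa>0$, it is the integrability of $\rho e^{2\kappa\rho}$, where $\rho$ is the distance to the mean. The latter condition also suffices when the cut locus is non-empty and the data keep a fixed distance from it, with no stability assumption. For weaker moments (and $m\ge3$ in the first case) we construct examples in which the sample means converge arbitrarily slowly.
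\end{abstract}

\maketitle

\section{Introduction}

Since the work of Bhattacharya and Patrangenaru \cite{BP03,BP05}, Central Limit Theorems (CLTs) for Fr\'echet means have usually been proved by keeping the data away from the cut locus. Bhattacharya and Lin \cite[Corollary 2.3]{BL} asked that a neighborhood of the cut locus of the mean carry no mass. Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite{EGHT} observed that the proof also involves the cut loci of nearby points. They repaired it by assuming that the cut locus is \emph{topologically stable}: every neighborhood of $\Cut(q)$ contains $\Cut(p)$ for all $p$ close to $q$. This holds on closed manifolds, but fails on the flat cylinder and on the Beltrami trumpet. Their counterexample shows that, without stability, a differentiability hypothesis of the proof is lost. Here we ask whether the conclusion is lost too, and how light the tails must be for stability to become unnecessary.

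Let $M$ be a connected, complete, smooth Riemannian manifold of dimension $m\ge2$, with distance $d$. Let $Y$ have distribution $\mu$ on $M$, and let $q_n$ be any measurable choice of sample Fr\'echet mean of $n$ independent copies of $Y$. Given $q\in M$, write $\rho=d(q,\cdot)$ and $h(v,x)=d(\exp_qv,x)^2$. For $x\notin\Cut(q)$, let $H(x)=D^2_vh(0,x)$. We keep the labels of \cite[Section 4]{EGHT} for the following conditions.
\begin{itemize}
\item[(A1)] $\mu$ has a finite second moment, and $q$ is its unique Fr\'echet mean.
\item[(A4)] $H(Y)$ is defined almost surely and is integrable.
\item[(A5)] $\EE\sup_{|v|<\varepsilon}|D^2_vh(v,Y)-H(Y)|\to0$ as $\varepsilon\to0$, the supremum being over those $v$ at which the derivative exists.
\item[(A6)] The expected Hessian $\Lambda=\EE H(Y)$ is non-singular.
\item[(C)] Some neighborhood of $\Cut(q)$ has $\mu$-measure zero.
\end{itemize}
We also need the uniform version of the last one.
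\begin{itemize}
\item[(UC)] For some $\varepsilon>0$, the $\varepsilon$-neighborhood of $\Cut(q)$ has $\mu$-measure zero.
\end{itemize}
Conditions (C) and (UC) are equivalent if $M$ is closed. Both are vacuous if $q$ is a \emph{pole}, that is, if $\Cut(q)=\emptyset$. By \emph{the CLT} we mean the conclusion of \cite[Theorem A]{EGHT}:
\begin{equation}\label{eq:clt}
\sqrt n\,\log_q q_n\stackrel{\mathcal L}{\longrightarrow}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad \Sigma=4\operatorname{Cov}(\log_qY).
\end{equation}
Our first result replaces stability, (A4) and (A5) by a curvature bound and a moment. Our Ricci bounds are written without the customary factor $m-1$.

\begin{theorem}[CLT without stability]\label{T:A}
Suppose that $\mu$ satisfies (A1) and (UC), and that one of the following holds:
\begin{itemize}
\item[(a)] $\Ric\ge-\kappa^2$ with $\kappa>0$, and $\EE\big[\rho(Y)e^{2\kappa\rho(Y)}\big]<\infty$;
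\item[(b)] $\Ric\ge0$, the mean $q$ is a pole, and $\EE\big[\rho(Y)^{1+\sqrt{m-1}}\big]<\infty$;
\item[(c)] $\Ric\ge0$ and $\EE\big[\rho(Y)^{1+2\sqrt{m-1}}\big]<\infty$.
\end{itemize}
Then (A4) holds. If (A6) holds as well, then so does the CLT.
\end{theorem}

Our main result is that the moments in (a) and (b) cannot be weakened by any unbounded factor. A \emph{weight} is a continuous function $w\colon[0,\infty)\to[0,\infty)$.

\begin{theorem}[Optimality, with empty cut locus]\label{T:B}
Let either $\kappa>0$, $m\ge2$ and $W(r)=re^{2\kappa r}$, or $\kappa=0$, $m\ge3$ and $W(r)=r^{1+\sqrt{m-1}}$. There is a complete smooth metric on $\RR^m$, with $\Ric\ge-\kappa^2$ and with a pole $q$, that has the following property. For every weight $w$ with $\liminf_{r\to\infty}w(r)/W(r)=0$ and every positive sequence $\varepsilon_n\to0$, there is a probability measure satisfying (A1), (A4) and (A6) for which
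\begin{equation}\label{eq:slow}
\EE\,w(\rho(Y))<\infty\qquad\text{and}\qquad \Prb\big(d(q_n,q)>\varepsilon_n\big)\longrightarrow1 .
\end{equation}
\end{theorem}

In the omitted case $\kappa=0$, $m=2$, condition (b) is just the second moment. Second moments also suffice at a pole if the \emph{sectional} curvature is non-negative (Remark~\ref{R:sec}). Thus the exponent $1+\sqrt{m-1}$ reflects the difference between the two curvature conditions.

We do not know whether the exponent in (c) is optimal. Also, we do not claim (A5) for the measures in Theorem~\ref{T:B}, just as Theorem~\ref{T:A} does not assume it. In non-positive curvature the critical exponential rate is halved, and there our examples do satisfy (A5).

\begin{theorem}[Non-positive curvature]\label{T:C}
Let $\kappa>0$, and let $\varepsilon_n\to0$ be a positive sequence.
\begin{itemize}
\item[(1)] If $-\kappa^2\le\sec\le0$, then (A1), (UC) and $\EE[\rho(Y)e^{\kappa\rho(Y)}]<\infty$ imply the CLT.
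\item[(2)] There is a complete cylinder of constant curvature $-\kappa^2$ on which, for every weight with $\liminf_{r\to\infty}w(r)/(re^{\kappa r})=0$, some probability measure satisfies (A1), (A4)--(A6), (UC) and \eqref{eq:slow}.
\item[(3)] On the flat cylinder, for every weight, some probability measure satisfies (A1), (A4)--(A6), (C) and \eqref{eq:slow}.
\end{itemize}
\end{theorem}

By (2) and (3), the theorem of \cite{EGHT} becomes false if stability is simply dropped. By (3), one cannot replace (UC) by (C) in Theorem~\ref{T:A}, whatever the moment condition.

Let us compare these statements with earlier work. On compact manifolds, Hotz, Le and Wood \cite{HLW} allow mass near the cut locus, and show that it can add a correction term to $\Lambda$. Pal \cite{Pal} derives their CLT from a standard theorem on M-estimators, which we also use. Nakabayashi \cite{Na} treats complete manifolds, assuming regularity of the Fr\'echet function or bounds involving the cut loci of all points near the mean. Ahidar-Coutrix, Le Gouic and Paris \cite{ALP} and Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} obtain rates under lower Alexandrov curvature bounds, when geodesics from the mean to the data extend by a fixed proportion of their length. In Theorem~\ref{T:A} only the Ricci curvature and the cut locus of the mean itself enter.

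Slow convergence, or smeariness, is known on circles and spheres \cite{HH,EH,El,HEH}, and Sch\"otz \cite{Sch} obtained arbitrary rates for extrinsic means. The intrinsic examples come from mass next to the cut locus or from a singular $\Lambda$. Theorem~\ref{T:C}(3) is in essence the first of these mechanisms, due to Hotz and Huckemann \cite{HH}, moved out to infinity. Neither mechanism is available in Theorem~\ref{T:B}.

Section~\ref{S:2} introduces a function $D$ that measures the concavity of the squared distance near $q$. Section~\ref{S:3} bounds $D$ in terms of curvature and constructs manifolds on which it is large. Section~\ref{S:4} turns these estimates into limit theorems and counterexamples.

\section{Fr\'echet means}\label{S:2}

\subsection{Basic definitions}
The \emph{Fr\'echet function} of a probability measure $\mu$ with finite second moment is $F(p)=\int d(p,x)^2\,d\mu(x)$, and its minimizers are the \emph{Fr\'echet means}. We write $\mu_n$ for the empirical measure of independent $Y_1,\dots,Y_n\sim\mu$ and $F_n$ for its Fr\'echet function, so that $q_n$ minimizes $F_n$. Under (A1), $q_n\to q$ almost surely \cite[Theorem 2.3]{BP03}.

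From now on $q$ is fixed, $\exp=\exp_q$, and $\log=\log_q$ is its inverse on $M\setminus\Cut(q)$. Choose $r_0\in(0,1]$ so that $2r_0$ is less than the injectivity radius at $q$ and $d^2$ is smooth near $\overline B(q,2r_0)\times\overline B(q,2r_0)$. By Taylor's formula, uniformly for $|u|=1$ and $|v|\le r_0$,
\begin{equation}\label{eq:taylor}
d(\exp v,\exp(2r_0u))=2r_0-\langle u,v\rangle+O(|v|^2).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $x$ or $v$.

\subsection{The concavity defect}

\begin{definition}
For $x\notin\Cut(q)$ and $|v|\le r_0$, put
\[
\omega(v,x)=h(v,x)-h(0,x)+2\langle\log x,v\rangle,\qquad
D(x)=\sup_{0<|v|\le r_0}\frac{\max\{0,-\omega(v,x)\}}{|v|^2}.
\]
We call $D(x)$ the \emph{concavity defect} of $x$.
\end{definition}

Since $h(\cdot,x)$ is smooth near $0$, with gradient $-2\log x$ at $0$, we have
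\begin{equation}\label{eq:omega}
\omega(v,x)=\tfrac12H(x)(v,v)+o(|v|^2)\quad\text{as }v\to0,\qquad |\omega(v,x)|\le(1+4\rho(x))|v|,
\end{equation}
the inequality following from the triangle inequality. So $D$ is finite. It is lower semicontinuous, and it is bounded on $\overline B(q,2r_0)$. The following upper bound is standard (cf.\ \cite[Lemma 3.1]{LH}).

\begin{lem}\label{L:upper}
For $x\notin\Cut(q)$ and $|v|\le r_0$, we have $\omega(v,x)\le C(1+\rho(x))|v|^2$.
\end{lem}

\begin{proof}
For $\rho(x)\le2r_0$ this follows from smoothness. Otherwise write $\log x=Ru$ with $|u|=1$. Passing through $\exp(2r_0u)$ and using \eqref{eq:taylor} gives $d(\exp v,x)\le R-\langle u,v\rangle+C|v|^2$. Now square.
\end{proof}

We will see that the CLT holds when $D(Y)$ is integrable and (A1) and (A6) hold, and that it can fail when $D$ is much larger than the operator norm $|H|$.

\section{The cut locus and the concavity defect}\label{S:3}

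\subsection{Background}
We refer to \cite{Sa} for the facts in this subsection. Let $U$ be the unit sphere of $T_qM$. The cut time $t\colon U\to(0,\infty]$ is continuous, and $(r,u)\mapsto\exp(ru)$ is a diffeomorphism from $\{0<r<t(u)\}$ onto $M\setminus(\Cut(q)\cup\{q\})$. In these coordinates the metric is $dr^2+g_r$. Let $A=\frac12g_r^{-1}\partial_rg_r$ be the shape operator. For $V$ tangent to $U$, the Riccati, Codazzi and Gauss equations give
\begin{equation}\label{eq:ric}
\begin{aligned}
\Ric(\partial_r,\partial_r)&=-\partial_r\tr A-\|A\|^2,\\
\Ric(\partial_r,V)&=(\dv A-d\tr A)(V),\\
\Ric(V,V)&=\Ric_{g_r}(V,V)-g_r\big((\partial_rA+(\tr A)A)V,V\big).
\end{aligned}
\end{equation}
Here $\|\cdot\|$ is the Hilbert--Schmidt norm and the divergence is that of $g_r$. If $\Ric\ge-\kappa^2$ and $0<r<L\le t(u)$, where $L=\infty$ is allowed, then at $(r,u)$
\begin{equation}\label{eq:lap}
-(m-1)\Big(\kappa+\frac1{L-r}\Big)\le\tr A\le(m-1)\Big(\kappa+\frac1r\Big).
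\end{equation}
The upper bound is Laplacian comparison. For the lower bound, take $L'\in(r,L)$ and note that $\rho+d(\exp(L'u),\cdot)$ attains its minimum at $\exp(ru)$. Apply Laplacian comparison to the second summand and let $L'\to L$.

\subsection{Upper bounds for the defect}
Integrating the Riccati equation to control the whole shape operator is an idea of Calabi \cite{Ca}; see Colding and Naber \cite{CN12} for its use with Jacobi fields. We need a weighted form with the exact growth rate.

\begin{lem}\label{L:jacobi}
Suppose that $\Ric\ge-\kappa^2$. Fix $u\in U$ and an interval $I\subset(0,t(u))$. Let $\ell>0$ be smooth on $I$, and let $\lambda,K>0$ be constants such that, on $I\times\{u\}$,
\[
\tfrac14(m-1)\ell'^2+\kappa^2\ell^2\le\lambda^2,\qquad|\ell\tr A|\le K .
\]
Let $\sigma$ be a primitive of $1/\ell$. Then for all $r,r_*\in I$ and $V\in T_uU$,
\[
\frac{g_{r_*}(V,V)}{\ell(r_*)}\le e^{2K/\lambda}\,e^{2\lambda|\sigma(r)-\sigma(r_*)|}\,\frac{g_r(V,V)}{\ell(r)} .
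\]
\end{lem}

\begin{proof}
Put $B=\ell A-\frac12\ell'\,\mathrm{id}$. By \eqref{eq:ric},
\[
\frac{d}{d\sigma}(\ell\tr A)\le\ell\ell'\tr A-\ell^2\|A\|^2+\kappa^2\ell^2
=\tfrac14(m-1)\ell'^2+\kappa^2\ell^2-\|B\|^2\le\lambda^2-\|B\|^2 .
\]
Over a $\sigma$-interval of length $T$ we get $\int\|B\|^2d\sigma\le\lambda^2T+2K$. Since $2\lambda\|B\|\le\|B\|^2+\lambda^2$, it follows that $\int\|B\|\,d\sigma\le\lambda T+K/\lambda$. Finally, for $V\neq0$ the $\sigma$-derivative of $\ln(g_r(V,V)/\ell)$ is $2g_r(BV,V)/g_r(V,V)$, whose absolute value is at most $2\|B\|$.
\end{proof}

\begin{thm}\label{T:defect}
Fix $\varepsilon>0$. For all $x$ with $B(x,\varepsilon)\cap\Cut(q)=\emptyset$ and $R=\rho(x)>2r_0$, we have:
\begin{itemize}
\item[(a)] $D(x)\le CRe^{2\kappa R}$ if $\Ric\ge-\kappa^2$ with $\kappa>0$;
\item[(b)] $D(x)\le CR^{1+\sqrt{m-1}}$ if $\Ric\ge0$ and $q$ is a pole;
\item[(c)] $D(x)\le CR^{1+2\sqrt{m-1}}$ if $\Ric\ge0$.
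\end{itemize}
\end{thm}

\begin{proof}
Assume $\varepsilon\le1$, write $\log x=Ru_0$, and let $I=[2r_0,R+\varepsilon/4]$. In case (b) put $\mathcal U=U$ and $L=\infty$. In the other cases put
\[
\mathcal U=\{u\in U: t(u)>R,\ d(\exp(Ru),x)<\varepsilon/2\},\qquad L=R+\varepsilon/2 .
\]
The set $\mathcal U$ is open and contains $u_0$. As $B(x,\varepsilon)$ contains no cut point, $t\ge L$ on $\overline{\mathcal U}$. Hence $d(\exp(Ru),x)=\varepsilon/2$ for $u\in\partial\mathcal U$.

Choose $\ell$ and $\lambda$ as follows, and let $T=\int_Idr/\ell$.
\[
\begin{array}{c|c|c|c}
&\ell(r)&\lambda&\text{upper bound for }e^{2\lambda T}\\\hline
\text{(a)}&1&\kappa&Ce^{2\kappa R}\\
\text{(b)}&r&\frac12\sqrt{m-1}&CR^{\sqrt{m-1}}\\
\text{(c)}&r(L-r)/L&\frac12\sqrt{m-1}&CR^{2\sqrt{m-1}}
\end{array}
\]
By \eqref{eq:lap}, Lemma~\ref{L:jacobi} applies on $I$ for every $u\in\overline{\mathcal U}$, with $K$ independent of $u$ and $x$. Moreover $\ell\ge c$ on $I$ and $\ell(2r_0)\le2$. In cases (a) and (c) we also have $\ell(R)\le1$.

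Let $|v|\le r_0$, and let $\gamma$ be a unit speed minimal geodesic from $x$ to $\exp v$. Let $y=\gamma(l)=\exp(2r_0u_1)$ be its first point with $\rho=2r_0$, and let $E=l+2r_0-R\ge0$ be the excess. We claim that
\begin{equation}\label{eq:claim}
|u_1-u_0|^2\le Ce^{2\lambda T}E .
\end{equation}

This is trivial if $E>\varepsilon/4$, so let $E\le\varepsilon/4$. Then $2r_0\le\rho\circ\gamma\le2r_0+l=R+E$ on $[0,l]$, so $\rho\circ\gamma$ takes values in $I$ there. Follow $\gamma$ up to the first time $b\le l$ at which it reaches $y$ or leaves the open set $\{\exp(ru):0<r<L,\ u\in\mathcal U\}$. On $[0,b]$ we can write $\gamma(s)=\exp(r(s)u(s))$, where $(r,u)$ is a smooth curve in $I\times\overline{\mathcal U}$. Either $u(b)=u_1$ or $u(b)\in\partial\mathcal U$.

The function $s+\rho(\gamma(s))$ is non-decreasing, and it increases by $E$ on $[0,l]$. Therefore
\begin{equation}\label{eq:energy}
\int_0^b(1+r')\,ds\le E,\qquad \int_0^bg_r(u',u')\,ds=\int_0^b(1-r'^2)\,ds\le2E .
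\end{equation}
Fix $r_*\in I$ and put $G(r)=e^{2\lambda|\sigma(r)-\sigma(r_*)|}/\ell(r)$. Writing $1=-r'+(1+r')$, we find
\[
\int_0^bG(r(s))\,ds\le\int_IG\,dr+E\max_IG\le Ce^{2\lambda T}.
\]
Lemma~\ref{L:jacobi}, \eqref{eq:energy} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:length}
\Big(\int_0^bg_{r_*}(u',u')^{1/2}ds\Big)^2\le C\ell(r_*)e^{2\lambda T}E .
\end{equation}
If $u(b)=u_1$, take $r_*=2r_0$. Since $g_{2r_0}$ is comparable to the round metric, we obtain \eqref{eq:claim}. If $u(b)\in\partial\mathcal U$, we are in case (a) or (c), and we take $r_*=R$. The left side of \eqref{eq:length} is then the squared length of the curve $\exp(Ru(s))$, which is at least $\varepsilon^2/4$. As $|u_1-u_0|\le2$, we again obtain \eqref{eq:claim}.

By \eqref{eq:taylor} and \eqref{eq:claim}, completing the square in $\sqrt E$,
\[
d(\exp v,x)-R+\langle u_0,v\rangle\ge E-|u_1-u_0|\,|v|-C|v|^2\ge-Ce^{2\lambda T}|v|^2 .
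\]
The convexity of the square function gives
\begin{equation}\label{eq:square}
\omega(v,x)\ge2R\big(d(\exp v,x)-R+\langle u_0,v\rangle\big).
\end{equation}
Hence $D(x)\le CRe^{2\lambda T}$.
\end{proof}

\begin{rem}\label{R:sec}
If $\sec\ge0$ and $q$ is a pole, the argument for \eqref{eq:lap} with Hessian comparison gives $A\ge0$. Then $g_{2r_0}\le g_r$ for $r\ge2r_0$, and \eqref{eq:energy} yields $|u_1-u_0|^2\le CRE$. Thus $D\le C(1+\rho^2)$, and by Proposition~\ref{P:clt} below, (A1) and (A6) alone imply the CLT.
\end{rem}

\begin{prop}\label{P:neg}
Suppose that $-\kappa^2\le\sec\le0$ with $\kappa>0$. For $x$ as in Theorem~\ref{T:defect}, we have $D(x)\le CRe^{\kappa R}$.
\end{prop}

\begin{proof}
Assume $\varepsilon\le r_0$. In the universal cover choose lifts $\tilde q,\tilde x$ with $d(\tilde q,\tilde x)=R$. The boundary of the Dirichlet domain of $\tilde q$ projects into $\Cut(q)$, so this domain contains $B(\tilde x,\varepsilon)$. Thus, for any other lift $q'$ of $q$, the function $\phi=d(q',\cdot)-d(\tilde q,\cdot)$ is non-negative and smooth on that ball.

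We show that $\phi(\tilde x)\ge ce^{-\kappa R}$, with $c$ independent of $q'$. We may assume $\phi(\tilde x)\le r_0$. Let $z$ be a point of the ball with $\phi(z)\le r_0$, and let $\alpha$ be the angle at $z$ between the geodesics to $\tilde q$ and $q'$. Then $|\nabla\phi(z)|^2=2(1-\cos\alpha)$. Since $d(\tilde q,q')\ge4r_0$, Toponogov's hinge comparison gives
\[
\cosh(4\kappa r_0)\le\cosh(\kappa r_0)+\sinh(\kappa d(z,\tilde q))\sinh(\kappa d(z,q'))(1-\cos\alpha).
\]
Both distances are at most $R+2$, so $|\nabla\phi(z)|\ge ce^{-\kappa R}$. Follow $-\nabla\phi/|\nabla\phi|$ from $\tilde x$ for time $\varepsilon/2$. Along this curve $\phi$ drops by at least $ce^{-\kappa R}$ and stays non-negative, which proves the lower bound.

Now $d(\exp v,x)=d(\exp_{q'}v',\tilde x)$ for some lift $(q',v')$ of $(q,v)$. If $q'=\tilde q$, then $\omega(v,x)\ge0$ by convexity of the squared distance in the cover. Otherwise \eqref{eq:square} gives
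\[
\omega(v,x)\ge2R\big(\phi(\tilde x)-2|v|\big)\ge-2R|v|^2/\phi(\tilde x).\qedhere
\]
\end{proof}

\subsection{Two cylinders}

\begin{example}\label{E:cyl}
Equip $(\RR/2\mathbb Z)\times\RR$, with coordinates $(\theta,z)$, with the flat metric $d\theta^2+dz^2$ or the hyperbolic metric $\cosh^2z\,d\theta^2+dz^2$. Let $q=(0,0)$, so that $\Cut(q)=\{\theta=1\}$. Lifting to the universal cover shows that, wherever the derivative exists,
\begin{equation}\label{eq:hess}
|D_v^2h(v,x)|\le C(1+\rho(x))\qquad\text{for }|v|\le r_0 .
\end{equation}
Let $x=(1-b,z)$ with $0<b\le r_0/2$, and let $v=-2b\,\partial_\theta$. Reflection in the vertical line through $x$ exchanges $q$ and $\exp v$, so $h(v,x)=h(0,x)$. Hence $D(x)\ge\langle\log x,\partial_\theta\rangle/b$.

On the flat cylinder this reads $D(x)\ge(1-b)/b$, which is unbounded at every height $z$.

On the hyperbolic cylinder, $\langle\log x,\partial_\theta\rangle=R\tanh(1-b)/\tanh R$, where $R=\rho(x)$. Take $z$ large and $b=e^{-z}$. Then $z\le R\le z+1$, and
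\[
D(x)\ge cRe^R,\qquad \sinh d(x,\Cut(q))=\cosh z\,\sinh b\ge\tfrac12 .
\]
\end{example}

\subsection{Extremal manifolds with a pole}\label{SS:pole}
Let $\kappa$, $m$ and $W$ be as in Theorem~\ref{T:B}. Put $(\ell(r),\lambda)=(1,\kappa)$ if $\kappa>0$, and $(\ell(r),\lambda)=(r,\frac12\sqrt{m-1})$ if $\kappa=0$. Let $\sigma(r)=\int_1^rdr/\ell$. In both cases $\frac14(m-1)\ell'^2+\kappa^2\ell^2=\lambda^2$, and $W(r)$ is a constant multiple of $re^{2\lambda\sigma(r)}$.

All distance spheres about the pole will be round, but they will be identified with one another by a flow that drives the rays towards the equator. Twisting cross sections by diffeomorphisms appears in work of Colding and Naber \cite{CN13}. Offsetting one shrinking direction by others that grow like $\sqrt r$ is familiar from the doubly warped products used by Pan and Wei \cite{PW}. Here the flow has to contract at exactly the rate allowed by Lemma~\ref{L:jacobi}.

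Let $g_S$ be the round metric on $S^{m-1}$. Let $z=\sin s$ be the last coordinate, so that $s$ is the latitude. Fix an odd integer $j\ge3$ with $(j+1)(4j+2m)\le5(j-1)^2$, and define
\[
X=-\lambda z(1-z^2)^{(j-1)/2}\nabla z=-\xi(s)\partial_s,\qquad\xi(s)=\lambda\sin s\cos^js .
\]
This is the gradient of an even polynomial in $z$. So $S=\nabla X$ is symmetric, and the flow $\psi_\tau$ of $X$ commutes with the antipodal map.

\begin{lem}\label{L:field}
On the round sphere, $\dv S-d\tr S=(m-2)g_S(X,\cdot)$ and
\[
\|S\|^2+X(\dv X)\le\lambda^2-(m-1)|X|^2 .
\]
\end{lem}

\begin{proof}
The first formula is the Ricci identity for a gradient field. Bochner's formula reads $\frac12\Delta|X|^2=\|S\|^2+X(\dv X)+(m-2)|X|^2$. Put $\zeta=z^2$ and $P=\zeta(1-\zeta)^j$, so that $|X|^2=\lambda^2P$. It suffices to show that $\Delta P+2P\le2$.

From $|\nabla\zeta|^2=4\zeta(1-\zeta)$ and $\Delta\zeta=2-2m\zeta$ we get
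\[
\Delta P=(1-\zeta)^{j-1}\big[2-(10j+2m+2)\zeta+(j+1)(4j+2m)\zeta^2\big].
\]
With $y=(j-1)\zeta$, the choice of $j$ gives $\Delta P+2P\le(1-\zeta)^{j-1}(2-10y+5y^2)$. We conclude by noting that $(1-\zeta)^{j-1}\le e^{-y}$ and
\[
2-10y+5y^2=2+2y+y^2+\tfrac13y^3-\tfrac13y(y-6)^2\le2e^y.\qedhere
\]
\end{proof}

We switch the flow on gradually. Let $\eta=\lambda^2/\max|\dv X|$. Choose a smooth function $\beta$ on $\RR$ with $\beta=0$ on $(-\infty,0]$, with $0\le\beta'\le\eta$, and with $\beta'=\eta$ on $[1,\infty)$. Then $\chi=\tanh\beta$ satisfies
\begin{equation}\label{eq:chi}
0\le\chi<1,\qquad|\chi'\dv X|\le\lambda^2(1-\chi^2),\qquad\int_0^\infty(1-\chi)<\infty .
\end{equation}
Put $\tau(r)=\int_0^{\sigma(r)}\chi$. Thus $\tau=0$ for $r\le1$, and $\sigma-\tau$ has a finite limit as $r\to\infty$.

For $\delta\in(0,1)$, round off the corner of $\min\{r,\delta\sqrt{\ell(r)}\}$. This gives a smooth, concave, non-decreasing function $a$, with $a(r)=r$ on some interval $[0,r_1]\subset[0,1)$ and $a=\delta\sqrt\ell$ on $[1,\infty)$. In polar coordinates on $\RR^m$ define
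\begin{equation}\label{eq:metric}
g=dr^2+a(r)^2\,\psi_{\tau(r)}^*g_S .
\end{equation}
This metric is Euclidean near the origin $q$, and $r$ is the distance to $q$. Hence $g$ is complete and $q$ is a pole. The map $x\mapsto-x$ is an isometry.

\begin{prop}\label{P:ricci}
If $\delta$ is small enough, then \eqref{eq:metric} has $\Ric\ge-\kappa^2$.
\end{prop}

\begin{proof}
For $r\le1$ the metric is rotationally symmetric, with $a''\le0$ and $0\le a'\le1$, so $\sec\ge0$. For $r\ge1$,
\[
A=\ell^{-1}\big(\tfrac12\ell'\,\mathrm{id}+\chi\,\psi_\tau^*S\big).
\]
Here and below $\chi$ and $\chi'$ are evaluated at $\sigma(r)$, and quantities on the round sphere are evaluated at $\psi_\tau(u)$. Let $Q=\Ric+\kappa^2g$. Using $\ell''=0$ in \eqref{eq:ric}, and then \eqref{eq:chi} and Lemma~\ref{L:field}, we obtain
\[
\ell^2Q(\partial_r,\partial_r)=\lambda^2-\chi'\dv X-\chi^2\big(\|S\|^2+X(\dv X)\big)\ge(m-1)\chi^2|X|^2 .
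\]
If $m=2$, then $Q$ is a multiple of $g$, and we are done.

Let $m\ge3$, let $V$ be tangent to the sphere, and put $\hat V=d\psi_\tau(V)$. The operator $\partial_rA+(\tr A)A$ has norm at most $C/\ell^2$, with $C$ independent of $\delta$. Since $a^2=\delta^2\ell$ and $\ell\ge1$, equations \eqref{eq:ric} and Lemma~\ref{L:field} give
\[
\ell\,Q(\partial_r,V)=(m-2)\chi\,g_S(X,\hat V),\qquad Q(V,V)\ge(m-2-C\delta^2)\,g_S(\hat V,\hat V).
\]
Choose $\delta$ so that $(m-1)(m-2-C\delta^2)\ge(m-2)^2$. Then $Q(V,V)\ge0$ and $Q(\partial_r,V)^2\le Q(\partial_r,\partial_r)Q(V,V)$ for all $V$. Hence $Q\ge0$.
\end{proof}

Fix such a $\delta$. We now show that, along rays starting at latitude close to $\pi/2$, the defect has the largest possible order and is much larger than the Hessian.

\begin{prop}\label{P:large}
Let $u\in S^{m-1}$ have latitude $s_0\in[\pi/3,\pi/2)$, and let $x_R=\exp(Ru)$. Then
\[
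\liminf_{R\to\infty}\frac{D(x_R)}{W(R)}>0,\qquad\limsup_{R\to\infty}\frac{|H(x_R)|}{D(x_R)}\le C\,\xi(s_0)^2,
\]
with $C$ independent of $u$.
\end{prop}

\begin{proof}
Let $s_r$ be the latitude of $\psi_{\tau(r)}(u)$. Under the flow the latitude solves $ds/d\tau=-\xi(s)$, and $\xi(s)=\lambda s+O(s^3)$. Since $\sigma-\tau$ converges,
\begin{equation}\label{eq:lat}
s_re^{\lambda\sigma(r)}\ \text{ has a finite positive limit as }r\to\infty .
\end{equation}

We first estimate the Hessian. At $u$, the differential of $\psi_{\tau(r)}$ stretches the meridian direction by the factor $\xi(s_r)/\xi(s_0)$, and the orthogonal directions by $\cos s_r/\cos s_0\ge1$. These directions are eigendirections of $A$. So there are parallel orthonormal fields $E_1,\dots,E_{m-1}$ normal to the ray such that the $f_iE_i$ are Jacobi fields, where
\[
f_1(r)=a(r)\frac{\xi(s_r)}{\xi(s_0)},\qquad f_i(r)=a(r)\frac{\cos s_r}{\cos s_0}\quad(i\ge2).
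\]
The Jacobi field that equals $E_i$ at $q$ and vanishes at $x_R$ is $\big(f_i(r)\int_r^Rf_i^{-2}\big)E_i$. For $r\le r_1$ its coefficient is $1+r(I_i-1/r_1)$, where $I_i=\int_{r_1}^Rf_i^{-2}$. Hence the eigenvalues of $H(x_R)$ are $2$ and the numbers $2R(1/r_1-I_i)$. For $r\ge1$ we have $dr/a^2=d\sigma/\delta^2$. By \eqref{eq:lat}, as $R\to\infty$,
\[
I_1\sim\frac{\xi(s_0)^2}{2\delta^2\lambda^3s_R^2},\qquad I_i=O(\sigma(R))=o(s_R^{-2})\quad(i\ge2).
\]
Therefore
\begin{equation}\label{eq:H}
|H(x_R)|\sim\frac{\xi(s_0)^2}{\delta^2\lambda^3}\cdot\frac R{s_R^2}.
\end{equation}

We now estimate the defect. Let $u_1$ be the point of the equator on the meridian of $u$. It is fixed by the flow. Let $R$ be large and $0<b\le r_0$. Starting at $\exp(bu_1)$, follow the ray with direction $u_1$ until $\sigma(r)=\sigma(R)-1$. Continue along $r\mapsto(r,\psi_{\tau(r)}^{-1}\gamma(r))$, where $\gamma(r)$ is the point of the meridian with latitude $s_R\,(\sigma(r)-\sigma(R)+1)$. This path reaches $x_R$ at $r=R$. Since $\xi(s)\le\lambda s$, the squared speed on its second part is
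\[
1+a^2|\gamma'-\tau'X(\gamma)|^2\le1+2Ks_R^2/\ell,\qquad K=\tfrac12\delta^2(1+\lambda)^2 .
\]
Consequently $d(\exp(bu_1),x_R)\le R-b+Ks_R^2$. Take $b=4Ks_R^2$. As $\langle u,u_1\rangle=\cos s_0\le\frac12$, for large $R$ we get
\[
\omega(bu_1,x_R)\le\big(R-\tfrac34b\big)^2-R^2+Rb\le-\tfrac14Rb .
\]
Thus $D(x_R)\ge R/(16Ks_R^2)$. Both assertions now follow from \eqref{eq:lat} and \eqref{eq:H}.
\end{proof}

\section{The Central Limit Theorem and its failure}\label{S:4}

\subsection{A CLT for integrable defect}
We use the following result in place of the Omnibus CLT of \cite{BL}.

\begin{thm}[{\cite[Theorem 5.23]{vdV}}]\label{T:vdv}
Let $h(v,x)$ be measurable in $x$, for $v$ in an open neighborhood of $0\in\RR^m$. Suppose that:
\begin{itemize}
\item[(i)] $h(\cdot,Y)$ is almost surely differentiable at $0$;
\item[(ii)] $|h(v,x)-h(v',x)|\le L(x)|v-v'|$, where $\EE L(Y)^2<\infty$;
\item[(iii)] $\EE h(v,Y)$ is minimal at $0$ and has a second order Taylor expansion there, with non-singular symmetric second derivative $\Lambda$.
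\end{itemize}
If $\hat v_n$ minimizes $\frac1n\sum_ih(v,Y_i)$ up to $o_\Prb(1/n)$ and $\hat v_n\to0$ in probability, then $\sqrt n\,\hat v_n$ converges in law to $N\big(0,\Lambda^{-1}\operatorname{Cov}(D_vh(0,Y))\Lambda^{-1}\big)$.
\end{thm}

\begin{prop}\label{P:clt}
Suppose that (A1) holds, $\mu(\Cut(q))=0$ and $\EE D(Y)<\infty$. Then (A4) holds, and (A6) implies the CLT.
\end{prop}

\begin{proof}
By Lemma~\ref{L:upper}, $|\omega(v,Y)|/|v|^2$ is bounded by the integrable variable $D(Y)+C(1+\rho(Y))$. With \eqref{eq:omega} this gives (A4) and, by dominated convergence,
\[
F(\exp v)=F(q)-2\langle\EE\log Y,v\rangle+\tfrac12\Lambda(v,v)+o(|v|^2).
\]
So (iii) holds under (A6). Condition (i) holds with $D_vh(0,Y)=-2\log Y$, and (ii) holds for $|v|,|v'|<r_0$ with $L=C(1+\rho)$. Put $\hat v_n=\log q_n$ if $\rho(q_n)<r_0$, and $\hat v_n=0$ otherwise. Since $q_n\to q$ almost surely, Theorem~\ref{T:vdv} applies.
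\end{proof}

\subsection{Proofs of Theorems~\ref{T:A} and \ref{T:C}(1)}
By (UC), the bounds of Theorem~\ref{T:defect}, respectively Proposition~\ref{P:neg}, hold at $\mu$-almost every point outside $\overline B(q,2r_0)$. The moment assumptions therefore give $\EE D(Y)<\infty$, and Proposition~\ref{P:clt} applies. In non-positive curvature $H\ge2\,\mathrm{id}$, so (A6) is automatic. \qed

\subsection{Arbitrarily slow convergence}
The next proposition converts points of large defect into a counterexample. Each such point is given just enough mass to create a near-minimum of the Fr\'echet function close to $q$.

\begin{prop}\label{P:slow}
Suppose that $M$ has an isometry $\iota$ with $\iota(q)=q$ and $d\iota_q=-\mathrm{id}$. Let $w$ be a weight. Let $x_k\notin\Cut(q)$ be points with $R_k=\rho(x_k)\to\infty$ and
\[
D(x_k)/w_k\to\infty,\qquad\text{where}\quad w_k=1+R_k^2+w(R_k)+|H(x_k)| .
\]
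Then, for every positive sequence $\varepsilon_n\to0$, some probability measure satisfies (A1), (A4), (A6) and \eqref{eq:slow}. Its support consists of finitely many points of $\overline B(q,r_0)$ and some of the points $x_k$ and $\iota x_k$.
\end{prop}

\begin{proof}
\emph{Step 1: separating the scales.} Put $f_k(p)=d(p,x_k)^2+d(p,\iota x_k)^2-2R_k^2$. Then
\[
f_k(\exp v)=\omega(v,x_k)+\omega(-v,x_k)\quad(|v|\le r_0),\qquad|f_k|\le4R_k\rho+2\rho^2 .
\]
So $D_k=-\inf_{p\ne q}f_k(p)/\rho(p)^2$ is finite. By Lemma~\ref{L:upper}, $D_k\ge D(x_k)-C(1+R_k)$, and thus $D_k/w_k\to\infty$. For large $k$ define $\phi_k=f_k/(D_k\rho^2)$ on $M\setminus\{q\}$. These functions are continuous, and
\[
\inf\phi_k=-1,\qquad|\phi_k|\le\frac{2+4R_k/\rho}{D_k},\qquad\limsup_{p\to q}|\phi_k(p)|\le\frac{|H(x_k)|}{D_k}.
\]
In particular, $\phi_k\to0$ uniformly outside every neighborhood of $q$.

Let $\eta_k=2^{-k}/20$ for $k\ge0$, so that $\sum\eta_k=1/10$, and let $\alpha_0=r_0$. Choose alternately the next term of a subsequence and the next radius $\alpha_k\in(0,\alpha_{k-1}/2)$. After relabelling, we can arrange that the $R_k$ exceed $r_0$ and increase strictly, and that for $k\ge1$
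\[
w_k/D_k\le\eta_k^2,\qquad|\phi_k|\le\eta_k\ \text{ outside }\ \mathcal A_k=\{\alpha_k<\rho<\alpha_{k-1}\}.
\]
The annuli $\mathcal A_k$ are disjoint. The set $\mathcal K_k=\{\phi_k\le-\frac12\}$ is a non-empty compact subset of $\mathcal A_k$.

Let $e_1,\dots,e_m$ be an orthonormal basis of $T_qM$, and put
\[
f_0(p)=\sum_{i,\pm}\big(d(p,\exp(\pm r_0e_i))^2-r_0^2\big).
\]
Then $|f_0|\le C\rho^2$. Choose $D_0>0$ so that $\phi_0=f_0/(D_0\rho^2)$ satisfies $|\phi_0|\le\eta_0$.

Finally, choose integers $k(n)\to\infty$ so slowly that $\varepsilon_n/\alpha_{k(n)}\to0$. Each value is taken only finitely often, so we can choose $\theta_k\in(0,1/10]$ with $\theta_{k(n)}\le1/n$ for all $n$.

\emph{Step 2: choosing the masses.} Set $c_0=1$. For $\mathbf c=(c_k)_{k\ge1}\in[0,2]^{\mathbb N}$ and $k\ge1$, define
\[
T_k(\mathbf c)=\min_{\mathcal K_k}\ \frac{1-\theta_k+\sum_{i\ge0,\,i\ne k}c_i\phi_i}{-\phi_k}.
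\]
On $\mathcal K_k$ the numerator lies in $[0.7,1.2]$. The denominator lies in $[\frac12,1]$ and attains the value $1$. So $T_k(\mathbf c)\in[0.7,1.2]$. The map $(T_k)_{k\ge1}$ has Lipschitz constant at most $2\sum\eta_i=1/5$ in the supremum norm, and therefore has a fixed point $\mathbf c$.

Put $\Phi=1+\sum_{i\ge0}c_i\phi_i$. By construction, $\Phi\ge\theta_k$ on $\mathcal K_k$, with equality at some point $p_k\in\mathcal K_k$. Outside $\bigcup_k\mathcal K_k$ we have $\Phi\ge1-0.6-0.2>0$, because each point lies in at most one annulus. Define
\[
\mu=\frac1Z\Big(\delta_q+\frac1{D_0}\sum_{i,\pm}\delta_{\exp(\pm r_0e_i)}+\sum_{k\ge1}\frac{c_k}{D_k}(\delta_{x_k}+\delta_{\iota x_k})\Big),
\]
where $Z\ge1$ normalizes the total mass. This measure is $\iota$-invariant. Since $\sum w_k/D_k<\infty$, the functions $\rho^2$, $w\circ\rho$ and $|H|$ are $\mu$-integrable. Moreover,
\[
F-F(q)=Z^{-1}\rho^2\Phi>0\quad\text{on }M\setminus\{q\}.
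\]
So (A1) and (A4) hold. Since $|\phi_k|\le\eta_k$ near $q$, the Hessian of $f_k/D_k$ at $q$ has norm at most $2\eta_k$. Hence $Z\Lambda\ge(2-4\sum\eta_k)\,\mathrm{id}>0$, which gives (A6).

\emph{Step 3: the sample means.} Write $G_n(p)=\sqrt n\,(F_n(p)-F_n(q))$. Summing over the atoms of $\mu$, put
\[
B_n=\sqrt n\sum_x\big|\mu_n\{x\}-\mu\{x\}\big|\,(1+2\rho(x)).
\]
Then $\EE B_n\le\sum_x\mu\{x\}^{1/2}(1+2\rho(x))$, which is finite because $(1+R_k^2)/D_k\le\eta_k^2$. For $\rho(p)\le1$ we have $|d(p,x)^2-\rho(x)^2|\le\rho(p)(1+2\rho(x))$. Since $F\ge F(q)$, it follows for large $n$ that
\begin{equation}\label{eq:inner}
G_n(p)\ge-\varepsilon_nB_n\qquad\text{whenever }\rho(p)\le\varepsilon_n .
\end{equation}

Let $v_n=\log p_{k(n)}$. Then $v_n\to0$, $\varepsilon_n/|v_n|\to0$, and $0\le F(\exp(\pm v_n))-F(q)\le|v_n|^2/n$. Put $N_n=n^{-1/2}\sum_i\log Y_i$. As $\EE\log Y=0$,
\[
G_n(\exp(\pm v_n))=\sqrt n\big(F(\exp(\pm v_n))-F(q)\big)\mp2\langle N_n,v_n\rangle+\sqrt n\int\omega(\pm v_n,\cdot)\,d(\mu_n-\mu).
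\]
The last term is centered, with variance at most $\EE\,\omega(\pm v_n,Y)^2$. This is $o(|v_n|^2)$ by \eqref{eq:omega} and dominated convergence. Hence
\begin{equation}\label{eq:outer}
\min_\pm\frac{G_n(\exp(\pm v_n))}{|v_n|}=-2\Big|\Big\langle N_n,\frac{v_n}{|v_n|}\Big\rangle\Big|+o_\Prb(1).
\end{equation}

The point $q_n$ minimizes $G_n$. On the event $\rho(q_n)\le\varepsilon_n$, formulas \eqref{eq:inner} and \eqref{eq:outer} therefore bound $|\langle N_n,v_n/|v_n|\rangle|$ by a variable that tends to $0$ in probability. But $N_n$ converges in law to a Gaussian vector, which is non-degenerate because of the atoms at $\exp(\pm r_0e_i)$. So the probability of this event tends to $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:B}}
Take the metric \eqref{eq:metric}, with $\delta$ as in Proposition~\ref{P:ricci}, and let $\iota(x)=-x$. Choose directions $u_k$ whose latitudes lie in $[\pi/3,\pi/2)$ and tend to $\pi/2$. The corresponding values of $\xi$ tend to $0$. We have $1+r^2=o(W(r))$ and $\liminf w/W=0$. So by Proposition~\ref{P:large}, applied to each $u_k$ in turn, we can choose $R_k\ge k$ such that the points $x_k=\exp(R_ku_k)$ satisfy
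\[
\frac{1+R_k^2+w(R_k)}{D(x_k)}\to0,\qquad\frac{|H(x_k)|}{D(x_k)}\to0 .
\]
Now apply Proposition~\ref{P:slow}. \qed

\subsection{Proof of Theorem~\ref{T:C}(2) and (3)}
By scaling we may take $\kappa=1$. We use the cylinders of Example~\ref{E:cyl}, with $\iota(\theta,z)=(-\theta,-z)$.

On the hyperbolic cylinder take $x_k=(1-e^{-z_k},z_k)$ with $z_k\to\infty$. Since $\rho$ takes all large values along this curve, we can arrange that $w(R_k)/(R_ke^{R_k})\to0$. On the flat cylinder take $x_k=(1-b_k,k)$, with $b_k\to0$ sufficiently fast. In both cases Example~\ref{E:cyl} and \eqref{eq:hess} give $D(x_k)/w_k\to\infty$, so Proposition~\ref{P:slow} applies.

The resulting support is closed and misses $\Cut(q)$, which gives (C). In the hyperbolic case it has positive distance from $\Cut(q)$, which gives (UC). Finally, for each $x$ in the support, $h(\cdot,x)$ is smooth near $0$. So (A5) follows from \eqref{eq:hess} by dominated convergence. \qed

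\begin{rem}
The proof of Proposition~\ref{P:large} works for any smooth $\ell>0$ with $\sigma(r)\to\infty$, if we set $W(r)=re^{2\lambda\sigma(r)}$, and it does not use the concavity or monotonicity of $a$. By letting $\ell$ decay quickly, we can make $W$ grow faster than any given weight. Thus, without a curvature bound, no moment condition ensures the CLT under (A1), (A4) and (A6) on all manifolds, even when the mean is a pole.
\end{rem}

\end{document}
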